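# Universality of Box-Constrained Optimal Boundary Control for Semilinear Parabolic Equations with Analytic Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the quadratic tracking problem for a semilinear parabolic equation with Robin boundary control, time-independent box constraints and a positive Tikhonov parameter, on a bounded Lipschitz domain of dimension at least two. The coefficients do not depend on time. The nonlinearity $f(y)$ is real analytic and not affine, and its derivative is bounded above. All data except the target are fixed. We prove that a proper functional on the admissible set is a Mosco limit of tracking functionals, up to additive constants, if and only if it is weakly lower semicontinuous. Moreover, strict local minimizers can be placed arbitrarily close to any finitely many admissible controls, with exactly prescribed differences of cost and arbitrarily high barriers between them. In particular, every nonempty compact set of admissible controls is a Hausdorff limit of sets of optimal controls. The targets are smooth but in general large, and no bound on their size is obtained. The results hold on every time horizon. They disprove the uniqueness theorem which was stated together with the consecutive quasilinearization method.

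**Keywords:** Optimal Boundary Control; Semilinear Parabolic Equations; Mosco Convergence; Nonuniqueness; Consecutive Methods

## 1. Introduction

Quasilinearization and SQP methods treat a nonlinear control problem through a sequence of linear-quadratic ones [1] [2]. What they compute is a solution of the optimality system. Whether this solution is optimal depends on the global shape of the objective.

Dehghan Nayyeri and Vahidian Kamyad [1] proposed to settle this point by solving subproblems on short consecutive time intervals. They concluded that the optimal boundary control is unique on every horizon (Theorem 8 in [1]). The passage from short to long intervals is not valid, because each subproblem ignores the influence of its final state on the later cost. The underlying question remains: which global properties does the objective inherit from its quadratic form and from the parabolic equation?

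For a formal explanation let $U_{ad}$ be the set of admissible controls, let $y_u$ be the state of $u$, and put

$$J(u;y_d)=\tfrac12\|y_u-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(\Sigma)}^2 .\tag{1.1}$$

A change of the target only adds a linear functional of the state:

$$J(u;y_d-\eta)=J(u;y_d)+(\eta,y_u)+\text{const}.\tag{1.2}$$

If the equation is affine, all these objectives are strictly convex. We show that for a non-affine analytic nonlinearity, under Assumptions (A1)-(A3) of Section 2, they have the following properties.

1) Up to additive constants, they approximate **every** proper weakly lower semicontinuous functional on $U_{ad}$ in the sense of Mosco (Theorem 6). No other proper functional can be such a limit.

2) Finitely many strict local minimizers can be prescribed. Their positions are prescribed up to any $L^2$ error, their values exactly up to a common constant, and the barriers between them as high as desired (Theorem 5).

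3) The sets of optimal controls are dense among the nonempty compact subsets of $U_{ad}$ (Corollary 1).

The equation, the initial state, the bounds, the horizon and $\alpha$ are fixed throughout. Only the target varies.

The closest earlier results concern two minimizers. Pighin [3] constructed targets with at least two global minimizers for semilinear elliptic problems on a ball. He also showed that the objective is convex for all targets only if the control-to-state map is affine. Christof and Hafemeyer [4] used Chebyshev sets to prove nonuniqueness for every non-affine, weak-to-weak continuous control-to-state map. Their argument varies a desired control together with the target, and it does not locate the minimizers. In the opposite direction, a smallness condition on the adjoint state gives global optimality and uniqueness for elliptic problems [5]. In economic dynamics, Boldrin and Montrucchio [6] showed that arbitrary smooth policies can be optimal, but there the whole utility function and the discount factor are free.

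The proof uses short consecutive time intervals in another way. Switching the control between its two bounds makes a linear functional of the state evaluate nonlinear functions of the earlier state. A second linear functional forces a minimizer to perform this switching. Several ideas come from elsewhere:

- Generating observables by differentiation along inputs is the construction of the observation space [7].
- Linearization with respect to boundary data is standard in inverse problems [8].
- Linear readouts of nonlinear dynamics are the basis of reservoir computing [9].
- Identity (4.4) is a known identity of vector fields on the line; cf. [10].
- The last step of Theorem 5 is a generic uniqueness argument of the kind used by Mañé [11].

Section 2 collects the properties of the state equation. Section 3 introduces readable functionals, and Section 4 shows that they contain a nontrivial algebra. Section 5 treats controls in general position. Section 6 proves the main results. Section 7 applies them to the example and the method of [1].

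## 2. The State Equation

Let $\Omega\subset\mathbb R^k$, $k\ge2$, be a bounded connected Lipschitz domain. Let $T>0$, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$ and $X=C(\overline\Omega)$. Consider

$$y_t+Ay=f(y)\ \text{ in }\Omega,\qquad \partial_{\nu_A}y+cy=u\ \text{ on }\partial\Omega,\qquad y(0)=z\in X.\tag{2.1}$$

The following assumptions hold throughout.

- **(A1)** $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with $a_{ij}=a_{ji}\in C^1(\mathbb R^k)$, and $c\in L^\infty(\partial\Omega)$.
- **(A2)** $f:\mathbb R\to\mathbb R$ is real analytic and not affine, and $\sup f'<\infty$.
- **(A3)** The bounds $a,b\in L^\infty(\partial\Omega)$ satisfy $a\le b$. On some nonempty relatively open set $\Gamma\subset\partial\Omega$, the function $b-a$ is bounded below by a positive constant.

Examples for (A2) are $-y^3$, $y-y^3$, $-e^y$, $\sin y$ and $5\exp(-y^2)$.

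Let $U(\tau)$ be the set of $u\in L^2((0,\tau)\times\partial\Omega)$ with $a\le u\le b$. **Unless a norm is mentioned, $U(\tau)$ carries the weak topology**, in which it is compact and metrizable. The $L^2$ inner product on a space-time cylinder is written $(\cdot,\cdot)$.

With the homogeneous Robin condition, $-A$ generates a positive analytic $C_0$-semigroup $e^{-tA}$ on $X$. Its kernel $K$ is continuous on $(0,\infty)\times\overline\Omega\times\overline\Omega$ (Section 4.1 in [12]). On bounded time intervals

$$C^{-1}t^{-k/2}e^{-C|x-x'|^2/t}\le K(t,x,x')\le Ct^{-k/2}e^{-|x-x'|^2/(Ct)} .\tag{2.2}$$

For Neumann forms with uniformly elliptic coefficients and weights bounded above and below, (2.2) is contained in [14]. The Robin case reduces to this one by conjugation with the principal eigenfunction, which is continuous and strictly positive on $\overline\Omega$ [13].

Small boundary balls of radius $r$ have surface measure comparable with $r^{k-1}$. Hence

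$$\int_{\partial\Omega}K(t,x,\cdot)\,dS\le Ct^{-1/2}\quad(x\in\overline\Omega),\qquad \int_{\partial\Omega}K(t,x,\cdot)(b-a)\,dS\ge c_xt^{-1/2}\quad(x\in\Gamma),\tag{2.3}$$

where $c_x>0$ and the second estimate holds for small $t$. Define

$$(Hu)(t,x)=\int_0^t\!\!\int_{\partial\Omega}K(t-s,x,x')u(s,x')\,dS\,ds .$$

For bounded $u$, the bounded weak solutions of (2.1) are the continuous solutions of

$$y(t)=e^{-tA}z+\int_0^te^{-(t-s)A}f(y(s))\,ds+(Hu)(t).\tag{2.4}$$

Write $f(y)=f(0)+dy$ with $d\le\sup f'$. Comparison with a linear equation then bounds $y$ on bounded time intervals in terms of $\|z\|_\infty$ and $\|u\|_\infty$. So (2.4) has a unique global solution, denoted by $y(\cdot\,;z,u)$. For a time-independent datum $v\in L^\infty(\partial\Omega)$ we write $S_v(t)z=y(t;z,v)$.

**Theorem 1.** *Let $\tau>0$ and let $Z\subset X$ be compact.*

*(a) The map $(z,u)\mapsto y(\cdot\,;z,u)$ is continuous and injective from $X\times U(\tau)$ into $C([0,\tau]\times\overline\Omega)$. The image of $Z\times U(\tau)$ is bounded in $L^2(0,\tau;H^1(\Omega))$. The set*
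$$Z_\tau=\{y(t;z,u):0\le t\le\tau,\ z\in Z,\ u\in U(\tau)\}$$
*is compact in $X$.*

*(b) If $z\in Z$ and $u,\tilde u\in U(\tau)$ agree outside a set $E$ of times, then their states differ by at most $C|E|^{1/2}$ in the maximum norm.*

*(c) The map $(t,z,v)\mapsto S_v(t)z$ is real analytic from $(0,\infty)\times X\times L^\infty(\partial\Omega)$ into $X$.*

**Proof.** For bounded sets of data, (2.4) and Gronwall's inequality give
$$\|y-\tilde y\|_\infty\le C\big(\|z-\tilde z\|_\infty+\|Hu-H\tilde u\|_\infty\big).$$
Together with (2.3) this proves (b).

By (2.3) and the continuity of $K$, the map $(t,x)\mapsto 1_{\{s<t\}}K(t-s,x,x')$ is continuous into $L^1((0,\tau)\times\partial\Omega)$. Its range is therefore compact, so $H$ maps weakly convergent sequences in $U(\tau)$ to uniformly convergent ones. This gives the continuity and the compactness in (a). Injectivity follows from the weak formulation, and the $H^1$ bound is the energy estimate.

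For (c), fix a large $\lambda$ and put
$$w_v=\int_0^\infty e^{-\lambda s}\int_{\partial\Omega}K(s,\cdot,x')v(x')\,dS\,ds .$$
The map $v\mapsto w_v\in X$ is linear and bounded. The function $\zeta=S_v(\cdot)z-w_v$ solves $\zeta_t+A\zeta=f(\zeta+w_v)+\lambda w_v$ in $X$, and the right-hand side is analytic in $(\zeta,v)$. Solutions of a sectorial equation with analytic right-hand side are jointly analytic in $t>0$, the initial value and the parameters (Theorem 3.4.4 and its corollaries in [15]). ∎

**Theorem 2.** *If $(S_a(t)z)(x)=(S_a(t)\tilde z)(x)$ on a nonempty relatively open subset of $(0,\infty)\times\partial\Omega$, then $z=\tilde z$.*

**Proof.** The difference $\zeta$ of the two solutions satisfies $\zeta_t+A\zeta=d\zeta$ with bounded $d$, and the homogeneous Robin condition. It vanishes on $I\times(D\cap\partial\Omega)$ for an interval $I$ and a ball $D$ centred on $\partial\Omega$.

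Its extension by zero is thus a weak solution in $I\times(\Omega\cup D)$ which vanishes on the nonempty open set $I\times(D\setminus\overline\Omega)$. By interior regularity it belongs locally to $L^2(H^2)$. For $C^1$ principal coefficients and bounded lower order coefficients, such a solution vanishes on all of $I\times(\Omega\cup D)$ (Theorem 1.1 in [16]). By Theorem 1(c), $\zeta(t)=0$ for all $t>0$. Hence $z=\tilde z$. ∎

## 3. The Readable Functionals

A *switching control* is a control which equals $a$ or $b$ on each of finitely many time intervals.

**Definition 1.** A continuous functional $\Phi:X\to\mathbb R$ is *readable* if the following holds for every compact $Z\subset X$ and every $\varepsilon>0$. There are $\tau\in(0,\varepsilon)$, a switching control $w$ on $(0,\tau)$, a function $\eta\in C_c^\infty((0,\tau)\times\Omega)$ and $\kappa\in\mathbb R$ such that
$$|\Phi(z)-\kappa-(\eta,y(\cdot\,;z,w))|<\varepsilon\qquad\text{for all }z\in Z .$$

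The next lemma shows that several functionals can be read consecutively along one trajectory.

**Lemma 1.** *Let $Z\subset X$ be compact, $0\le t_1<\dots<t_m<\tau$ and $\varepsilon>0$. Let $\Phi_1,\dots,\Phi_m$ be readable. Then there are a finite union $E\subset(0,\tau)$ of open intervals with $|E|<\varepsilon$, a switching control $w$ on $E$, $\eta\in C_c^\infty(E\times\Omega)$ and $\kappa\in\mathbb R$ such that*
$$\Big|\sum_j\Phi_j(y(t_j;z,u))-\kappa-(\eta,y(\cdot\,;z,u))\Big|<\varepsilon$$
*for all $z\in Z$ and all $u\in U(\tau)$ with $u=w$ on $E$.*

**Proof.** Apply Definition 1 to each $\Phi_j$ with the compact set $Z_\tau$. Take the tolerance below $\varepsilon/m$, and so small that the resulting intervals $(t_j,t_j+\tau_j)$ are disjoint and lie in $(0,\tau)$. The equation is autonomous, so the $j$-th control and weight can be shifted by $t_j$. Adding the $m$ estimates gives the claim. ∎

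**Lemma 2.** *(a) The readable functionals form a linear space which is closed under uniform convergence on compact sets.*

*(b) Constants and the evaluations $z\mapsto z(x)$, $x\in\overline\Omega$, are readable.*

*(c) Let $g$ be real analytic and let $\Phi(z)=g(z(x))$ be readable. Then $\Phi\circ S_v(t)$ is readable for $v\in\{a,b\}$ and every $t>0$.*

**Proof.** We first prove a criterion. Let $\Psi$ be continuous and $v\in\{a,b\}$. Suppose that, for every compact $Z$ and every $\varepsilon>0$, the functional $\Psi$ can be approximated uniformly on $Z$ by finite sums
$$\sum_j\Phi_j\circ S_v(t_j),\qquad\Phi_j\text{ readable},\quad t_j\in[0,\varepsilon)\text{ distinct}.\tag{3.1}$$
Then $\Psi$ is readable.

Indeed, fix such a sum and $\tau\in(\max t_j,\varepsilon)$. Apply Lemma 1 with a tolerance $\varepsilon'$, and use the switching control which equals $w$ on $E$ and $v$ elsewhere. By Theorem 1(b) its state differs from $S_v(\cdot)z$ by at most $C\sqrt{\varepsilon'}$. The $\Phi_j$ are uniformly continuous on $Z_\tau$, so the criterion follows as $\varepsilon'\to0$.

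(a) Closedness and invariance under scalar multiples follow from the definition. The sum $\Phi_1+\Phi_2$ is the limit of $\Phi_1+\Phi_2\circ S_a(t)$ as $t\to0$, so the criterion applies.

(b) For constants take $\eta=0$. For an evaluation take $w=a$ and $\eta\ge0$ with integral one and support close to $(0,x)$. The states starting in $Z$ are equicontinuous, which gives the claim.

(c) Let $\mu$ be a finite signed measure on $Z$ which annihilates $\Phi\circ S_v(t)$ for $0<t<\varepsilon$. By Theorem 1(c) and compactness, near each $t_0>0$ the functions $t\mapsto\Phi(S_v(t)z)$, $z\in Z$, extend holomorphically to a common disc with a common bound. Thus $t\mapsto\int_Z\Phi(S_v(t)z)\,d\mu$ is analytic on $(0,\infty)$ and vanishes identically. By the Hahn-Banach theorem, every $\Phi\circ S_v(t)$ lies in the closure in $C(Z)$ of the sums (3.1). ∎

By part (c), one short switching control can compare what the two controls $a$ and $b$ would do to the same initial state. The next section uses this comparison.

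## 4. The Algebra of Readable Functions

Let $\mathcal G$ be the linear space of real analytic $g:\mathbb R\to\mathbb R$ such that $z\mapsto g(z(x))$ is readable for every $x\in\Gamma$. It contains the constants and the identity.

**Lemma 3.** *If $g\in\mathcal G$, then $g'\in\mathcal G$ and $f'g'\in\mathcal G$.*

**Proof.** Fix $x\in\Gamma$ and a compact $Z\subset X$. All estimates are for $t\to0$ and are uniform in $z\in Z$.

Put $y^a(t)=S_a(t)z$, $y^b(t)=S_b(t)z$ and $h=H(b-a)$. Then $y^b-y^a=h+m$, where
$$m(t)=\int_0^te^{-(t-s)A}\big[d\,(h+m)\big](s)\,ds,\qquad d=\int_0^1f'\big(y^a+\theta(y^b-y^a)\big)\,d\theta .$$
Also put
$$m_0(t)=\int_0^te^{-(t-s)A}h(s)\,ds=\int_0^t r\int_{\partial\Omega}K(r,\cdot,x')(b-a)(x')\,dS\,dr .$$
Neither $h$ nor $m_0$ depends on $z$. By (2.3) and Gronwall's inequality,
$$\|h(t)\|_\infty\le Ct^{1/2},\quad\|m(t)\|_\infty\le Ct^{3/2},\quad h(t,x)\ge C^{-1}t^{1/2},\quad m_0(t,x)\ge C^{-1}t^{3/2}.\tag{4.1}$$
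Consequently
$$\frac{g(y^b(t,x))-g(y^a(t,x))}{h(t,x)}\longrightarrow g'(z(x)).$$
The quotient is readable by Lemma 2. Hence $g'\in\mathcal G$, and so all derivatives of $g$ belong to $\mathcal G$.

Next let $\psi_z=|f'(z)-f'(z(x))|$. These functions form a compact subset of $X$ and vanish at $x$. Strong continuity of the semigroup therefore gives $\sup_{r\le t}(e^{-rA}\psi_z)(x)=o(1)$. Moreover $\sup_{s\le t}\|d(s)-f'(z)\|_\infty=o(1)$. By positivity of the semigroup and (4.1),
$$m(t,x)=f'(z(x))\,m_0(t,x)+o(t^{3/2}).\tag{4.2}$$
At the point $(t,x)$, Taylor's formula gives
$$g(y^b)-\sum_{j=0}^3\frac{h^j}{j!}\,g^{(j)}(y^a)=g(y^a+h+m)-g(y^a+h)+O(t^2)=g'(z(x))\,m+o(t^{3/2}).\tag{4.3}$$
The left-hand side is readable, because $h(t,x)$ does not depend on $z$. Divide by $m_0(t,x)$ and use (4.1) and (4.2). The limit is $f'(z(x))g'(z(x))$, which is thus readable. ∎

**Theorem 3.** *There is a discrete subgroup $\Lambda\subset\mathbb R$, possibly $\{0\}$, with the following property. If $\xi,\xi_1,\dots,\xi_N\in\mathbb R$ and $\xi-\xi_i\notin\Lambda$ for all $i$, then some $g\in\mathcal G$ satisfies*
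$$g\ge0,\qquad g(\xi_1)=\dots=g(\xi_N)=0,\qquad g(\xi)>0 .$$

**Proof.** It suffices to find a nonconstant analytic function $\varphi$ such that all polynomials in $\varphi,\varphi',\varphi'',\dots$ belong to $\mathcal G$. Indeed, let $\Lambda$ be the group of periods of $\varphi$, which is discrete. If $\xi-\xi_i\notin\Lambda$, analyticity gives $n_i\ge0$ with $\varphi^{(n_i)}(\xi)\ne\varphi^{(n_i)}(\xi_i)$. Then
$$g=\prod_i\big(\varphi^{(n_i)}-\varphi^{(n_i)}(\xi_i)\big)^2$$
has the required properties.

Let $\mathcal A$ be the space of real analytic $e$ such that $eg'\in\mathcal G$ for all $g\in\mathcal G$. Taking for $g$ the identity shows $\mathcal A\subset\mathcal G$. The space $\mathcal A$ is a Lie algebra under $[e_1,e_2]=e_1e_2'-e_1'e_2$. By Lemma 3 it contains $1$ and $f'$. Since $[1,e]=e'$, it is closed under differentiation.

Let $\mathcal M$ be the algebra of analytic $\psi$ with $\psi\mathcal A\subset\mathcal A$. Then $\mathcal M\subset\mathcal A$, because $1\in\mathcal A$. Also $\mathcal M$ is closed under differentiation, because $\psi'e=[1,\psi e]-\psi[1,e]$.

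Let $\mathrm{Wr}$ be the Wronskian of $e_1,e_2,e_3$. Summation over the cyclic permutations of these functions gives
$$\sum_{\rm cyc}[e_1,[[e_2,e_3],e]]=-2\,\mathrm{Wr}\cdot e .\tag{4.4}$$
To check this, put $p=e_1$ and $q=[e_2,e_3]$. Then
$$[p,[q,e]]=pq\,e''-p'q\,e'+(p'q'-pq'')\,e,$$
and the cyclic sums of $pq$, $p'q$, $p'q'$, $pq''$ are $0$, $0$, $-\mathrm{Wr}$, $\mathrm{Wr}$, respectively.

Put $r=f''$, which is not identically zero. With $(e_1,e_2,e_3)=(1,f',f'')$, identity (4.4) shows that $rr''-(r')^2\in\mathcal M$. If this function is not constant, we take it as $\varphi$.

Otherwise $rr'''=r'r''$, so $r''=\lambda r$ for a constant $\lambda$. Recall that $r,r'\in\mathcal A$. There are three cases.

- If $\lambda=0$, then $f'$ is a nonconstant polynomial of degree at most two. Its degree is two, because it is bounded above. Thus $g\mapsto f'g'$ raises the degree of a nonconstant polynomial by one. So $\mathcal G$ contains all polynomials, and we take $\varphi(\xi)=\xi$.
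- If $\lambda>0$, the span of $r,r'$ contains $e^{\omega\xi}$ for some real $\omega\ne0$. Since $e^{\omega\xi}(e^{n\omega\xi})'=n\omega e^{(n+1)\omega\xi}$, all powers of $\varphi(\xi)=e^{\omega\xi}$ belong to $\mathcal G$.
- If $\lambda=-\omega^2<0$, the span of $r,r'$ contains $\cos\omega\xi$ and $\sin\omega\xi$. The same induction with $e^{\pm i\omega\xi}$ in the complexified spaces gives all trigonometric polynomials in $\omega\xi$. We take $\varphi(\xi)=\cos\omega\xi$. ∎

## 5. Controls in General Position

From now on an initial state $y_0\in X$ is fixed, $U_{ad}=U(T)$ and $y_u=y(\cdot\,;y_0,u)$. The norm of a control is that of $L^2(\Sigma)$. For $v_1,\dots,v_N\in U_{ad}$ we write $y_i=y_{v_i}$ and
$$W_i(\rho)=\{u\in U_{ad}:\|y_u-y_i\|_\infty\le\rho\}.$$
By Theorem 1(a) these sets are compact and decrease to $\{v_i\}$ as $\rho\to0$.

**Definition 2.** The controls $v_1,\dots,v_N$ are in *general position* if the following two conditions hold.

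- **(P1)** For every $t\in(0,T)$ there is $x\in\Gamma$ with $y_i(t,x)-y_j(t,x)\notin\Lambda$ for all $i\ne j$.
- **(P2)** If $\lambda\in\mathbb R^N$, $\sum_j\lambda_j=0$, and $\sum_j\lambda_jf(y_j(T))=f'(y_i(T))\sum_j\lambda_jy_j(T)$ on $\overline\Omega$ for some $i$, then $\lambda=0$.

**Lemma 4.** *The $N$-tuples in general position are norm dense in $U_{ad}^N$.*

**Proof.** The case $N=1$ is trivial, so let $N\ge2$. By approximation we may assume that the $v_i$ are piecewise constant in time and that $a+\theta(b-a)\le v_i\le b-\theta(b-a)$ for some $\theta>0$.

Fix distinct points $x_1,\dots,x_N\in\Gamma$ with mutual distances at least $2\ell$. For small $r<\ell$, let $\chi_l$ be the indicator of $\partial\Omega\cap B(x_l,r)\subset\Gamma$, normalized to have integral one. By (2.2), for $l\ne l'$,
$$\frac{(H\chi_{l'})(t,x_l)}{(H\chi_l)(t,x_l)}\le C^2\,\frac{\int_0^ts^{-k/2}e^{-\ell^2/(Cs)}\,ds}{\int_0^ts^{-k/2}e^{-Cr^2/s}\,ds}.\tag{5.1}$$
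This tends to zero as $r\to0$, uniformly in $t\in(0,T]$. Indeed, for $t\le t_0$ and small $r$ the last quotient is at most $e^{-\ell^2/(2Ct_0)}$. For $t\ge t_0$ its numerator is bounded, while its denominator tends to infinity because $k\ge2$.

Let $M_1$ bound $|f'(y_u)|$ for all $u\in U_{ad}$. The derivative $\zeta_l$ of a state in the direction $\chi_l$ solves the linearized equation. By comparison,
$$e^{-M_1T}H\chi_l\le\zeta_l\le e^{M_1T}H\chi_l .$$
By (5.1) we can fix $r$ so that the matrix $(\zeta_{l'}(t,x_l))_{l,l'}$ is strictly diagonally dominant for every admissible control and every $t\in(0,T]$.

For $\sigma$ in a small neighbourhood of $0$ in $\mathbb R^{N\times N}$, the controls $v_i^\sigma=v_i+\sum_l\sigma_{il}\chi_l$ are admissible. Put
$$Y(\sigma,t)=\big(y_{v_i^\sigma}(t,x_l)\big)_{i,l}\in\mathbb R^{N\times N}.$$
By Theorem 1(c), $Y$ is analytic in $\sigma$, and it is jointly analytic away from the finitely many end points of the time pieces. By the choice of $r$, the derivative $D_\sigma Y$ is invertible for all $t\in(0,T]$.

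If (P1) fails at time $t$, it fails at both $x_1$ and $x_2$. Then $Y(\sigma,t)$ lies in one of countably many affine subspaces of codimension two. On each open time piece, the preimage of such a subspace is a manifold of dimension $N^2-1$. Its projection to the $\sigma$-space is a null set. At each positive end point of a piece, the preimage under $Y(\cdot,t)$ is null as well. Thus (P1) holds for almost every $\sigma$.

For (P2), fix $i$ and consider on $\mathbb R^N$ the functions
$$r_j(\xi)=f(\xi_j)-f(\xi_i)-f'(\xi_i)(\xi_j-\xi_i),\qquad j\ne i .$$
They are linearly independent, as is seen by applying $\partial_{\xi_j}^2$. Hence $\det(r_j(\xi^l))_{j\ne i,\,l<N}$ is a nonzero analytic function of $\xi^1,\dots,\xi^{N-1}\in\mathbb R^N$, and its zero set is null.

Since $Y(\cdot,T)$ is a local diffeomorphism, for almost every $\sigma$ this determinant is nonzero when the $\xi^l$ are the first $N-1$ columns of $Y(\sigma,T)$. The relations in (P2) imply $\sum_{j\ne i}\lambda_jr_j(\xi^l)=0$ for these columns. So $\lambda_j=0$ for $j\ne i$, and then $\lambda_i=0$. ∎

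**Lemma 5.** *Let $v_1,\dots,v_N$ be in general position and let $u\in U_{ad}\setminus\{v_1,\dots,v_N\}$. Then there are $t\in(0,T)$ and a readable $\Phi\ge0$ with $\Phi(y_i(t))=0$ for all $i$ and $\Phi(y_u(t))>0$.*

**Proof.** Suppose not, and consider the continuous functions
$$d_i(t,\tau,x)=\big(S_a(\tau)y_u(t)-S_a(\tau)y_i(t)\big)(x).$$
For $g\in\mathcal G$, $\tau>0$ and $x\in\Gamma$, the functional $z\mapsto g((S_a(\tau)z)(x))$ is readable by Lemma 2(c). By Theorem 3, therefore, at every point of $(0,T)\times(0,\infty)\times\Gamma$ at least one $d_i$ takes a value in $\Lambda$. Choose $P>0$ with $\Lambda\cap(-P,P)=\{0\}$.

For small $t$ and $\tau$ all $|d_i|$ are less than $P$, since all states start from $y_0$. Fix a small $t>0$. The finitely many closed sets $\{d_i(t,\cdot,\cdot)=0\}$ then cover $(0,\tau_0)\times\Gamma$ for some $\tau_0>0$, so one of them has an interior point there. By Theorem 2, the set
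$$I=\{t\in(0,T):y_u(t)=y_i(t)\}$$
is nonempty for some $i$. It is closed in $(0,T)$.

It is also open. Let $t^*\in I$ and take $x^*$ from (P1). Near $(t^*,0,x^*)$ we have $d_j\notin\Lambda$ for $j\ne i$, and $|d_i|<P$. So $d_i=0$ there for $\tau>0$ and $x\in\Gamma$. By Theorem 2, all $t$ near $t^*$ belong to $I$.

Thus $y_u=y_i$ and $u=v_i$, which is a contradiction. ∎

**Lemma 6.** *Let $v_1,\dots,v_N$ be in general position.*

*(a) The states $y_1,\dots,y_N$ are affinely independent on $(T-\varepsilon,T)\times\Omega$ for every $\varepsilon\in(0,T)$.*

*(b) For all sufficiently small $\rho$ the following holds. If $u_j\in W_j(\rho)$ for all $j$, $u'\in W_i(\rho)$, and $y_{u'}$ is an affine combination of $y_{u_1},\dots,y_{u_N}$, then $u'=u_i$.*

**Proof.** (a) Suppose that $\sum\lambda_j=0$ and $\sum\lambda_jy_j=0$ on this cylinder. The state equation gives $\sum\lambda_jf(y_j)=0$ there. By continuity and (P2), $\lambda=0$.

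(b) If $u'\ne u_i$, then $y_{u'}-y_{u_i}=\sum\lambda_jy_{u_j}$ with $\sum\lambda_j=0$ and $\lambda\ne0$. Applying $\partial_t+A$ gives
$$d\sum_j\lambda_jy_{u_j}=\sum_j\lambda_jf(y_{u_j})\ \text{ on }\overline Q,\qquad d=\int_0^1f'\big(y_{u_i}+\theta(y_{u'}-y_{u_i})\big)\,d\theta .$$
This relation is homogeneous in $\lambda$, so we may normalize $|\lambda|=1$ in it. If it occurs along a sequence $\rho\to0$, a subsequence with fixed $i$ converges to a relation excluded by (P2). ∎

## 6. Application to the Optimal Boundary Control Problem and the Universality

Fix $\alpha>0$ and consider
$$\min_{u\in U_{ad}}J(u;y_d)\tag{6.1}$$
with $J$ from (1.1). A *readout* on an open set $E$ of times is a functional $R(u)=\kappa+(\eta,y_u)$ with $\kappa\in\mathbb R$ and $\eta\in C_c^\infty(E\times\Omega)$. By (1.2), adding a readout to the objective amounts to changing the target.

**Theorem 4.** *Let $v_1,\dots,v_N$ be in general position and let $\rho,\delta,M>0$. There is a readout $R$ on a set $E$ with $|E|<\delta$ such that*

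*(a) $R\ge-\delta$ on $U_{ad}$, and $R\ge M$ outside $\bigcup_iW_i(\rho)$;*

*(b) for each $i$ some $v_i'\in W_i(\rho)$ satisfies $\|v_i'-v_i\|\le\delta$ and $R(v_i')\le\delta$.*

**Proof.** The set $\{u\in U_{ad}:\min_i\|y_u-y_i\|_\infty\ge\rho\}$ is compact. By Lemma 5 and a finite covering there is a functional
$$G(u)=\sum_{j=1}^m\Phi_j(y_u(t_j)),$$
with readable $\Phi_j\ge0$ and $0<t_1<\dots<t_m<T$, which vanishes at all $v_i$ and is at least $M+\delta$ on that set.

Apply Lemma 1 with a tolerance $\delta'\le\delta/4$. It gives a set $E$ with $|E|<\delta'$, a switching control $w$ on $E$, and a readout $R_1$ on $E$. These satisfy $|R_1(u)-G(u)|<\delta'$ whenever $u=w$ on $E$.

Let $v_i'$ equal $w$ on $E$ and $v_i$ elsewhere. Then $\|v_i'-v_i\|\le C\sqrt{\delta'}$. We take $\delta'$ so small that $v_i'\in W_i(\rho)$, $\|v_i'-v_i\|\le\delta$ and $G(v_i')\le\delta/2$.

It remains to penalize the controls which do not follow $w$. For $t\in E$ put $s(t)=1$ where $w=a$ and $s(t)=-1$ where $w=b$. On $U_{ad}$,
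$$D(u):=\int_E\int_{\partial\Omega}|u-w|\,dS\,dt=\int_E\int_{\partial\Omega}s(t)(u-w)\,dS\,dt .$$
So $D$ is affine, continuous and nonnegative. It is positive on the compact set $\{R_1\le G-\delta'\}$. Hence, for a large $\lambda$,
$$R_1+\lambda D\ge G-\delta'\quad\text{on }U_{ad}.\tag{6.2}$$

We claim that $D$ is a uniform limit of readouts on $E$. Approximating $s$ in $L^1(E)$, it suffices to treat $u\mapsto\int_\Sigma\psi u$ with $\psi=\psi(t)\in C_c^\infty(E)$. Let $\chi$ be Lipschitz on $\overline\Omega$, with $0\le\chi\le1$ and $\chi=1$ on $\partial\Omega$. Testing (2.1) with $\psi\chi$ gives
$$\int_\Sigma\psi u=\Big[-\int_Q\psi'\chi y_u+\int_Q\psi\sum_{i,j}a_{ij}\partial_iy_u\,\partial_j\chi+\int_\Sigma\psi cy_u\Big]-\int_Q\psi\chi f(y_u).$$
The last integral is uniformly small if the support of $\chi$ has small measure. For fixed $\chi$, the bracket is a bounded linear functional of $y_u\in L^2(E;H^1(\Omega))$. The states are bounded in this space, and $C_c^\infty(E\times\Omega)$ is dense in its dual. This proves the claim.

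Choose a readout $R$ on $E$ within $\delta/4$ of $R_1+\lambda D$ on $U_{ad}$. By (6.2), $R\ge G-\delta/2$, which gives (a). Since $D(v_i')=0$, we also have $R(v_i')\le G(v_i')+\delta/2\le\delta$. ∎

**Theorem 5.** *Assume (A1)-(A3). Let $y_d^0\in L^2(Q)$, $v_1,\dots,v_N\in U_{ad}$, $\gamma_1,\dots,\gamma_N\in\mathbb R$, $M>\max(0,\gamma_1,\dots,\gamma_N)$ and $\varepsilon>0$. Then there are a target $y_d\in y_d^0+C^\infty(\overline Q)$, a constant $\kappa$, pairwise disjoint weakly compact sets $W_i\subset U_{ad}$ and controls $u_i\in W_i$ such that*

*(a) $\|u_i-v_i\|<\varepsilon$, and $\|y_u-y_{v_i}\|_\infty<\varepsilon$ for all $u\in W_i$;*

*(b) $J(u_i;y_d)=\kappa+\gamma_i<J(u;y_d)$ for all $u\in W_i\setminus\{u_i\}$;*

*(c) $J(u;y_d)\ge\kappa+M$ for all $u\in U_{ad}\setminus\bigcup_iW_i$;*

*(d) $|y_d-y_d^0|\le\varepsilon$ except during a set of times of measure less than $\varepsilon$.*

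*In particular, each $u_i$ is a strict local minimizer of (6.1). The optimal controls are exactly those $u_i$ for which $\gamma_i$ is least.*

**Proof.** *Step 1: choice of the parameters.* By Lemma 4 and Theorem 1(a) we may assume that the $v_i$ are in general position. We may also assume $\varepsilon<T$. Write $J_0=J(\cdot\,;y_d^0)$.

By Lemma 6(a) there are readouts $\beta_j(u)=\kappa_j+(\theta_j,y_u)$ on $(T-\varepsilon/2,T)$ with
$$\beta_j(v_i)=\delta_{ij},\qquad\sum_j\beta_j\equiv1 .$$
Put
$$C_1=2+2\max_i|\gamma_i-J_0(v_i)|,\qquad C_2=\max_{U_{ad}}\sum_j|\beta_j| .$$
Choose $0<\delta\le1/(4N)$ with $(7+2C_1)\delta<\alpha\varepsilon^2/2$.

The functional $J_0(u)-\frac\alpha2\|u-v_i\|^2$ is weakly continuous, and so are the $\beta_j$. Hence we can choose $\rho<\varepsilon$ such that the sets $W_i=W_i(\rho)$ are disjoint, Lemma 6(b) applies, and on $W_i$
$$\Big|J_0(u)-J_0(v_i)-\tfrac\alpha2\|u-v_i\|^2\Big|\le\delta,\qquad\sum_j|\beta_j(u)-\delta_{ij}|\le\delta .\tag{6.3}$$
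Take $R$, $E$ and $v_i'$ from Theorem 4, with tolerance $\min(\delta,\varepsilon/2,\sqrt{2\delta/\alpha})$ and height $M+1+C_1C_2$.

Finally choose $e_n\in C_c^\infty(Q)$ with dense span in $L^2(Q)$ and $\|e_n\|_{C^n}\le2^{-n}$. For $\sigma\in\ell^2$ put
$$\eta_\sigma=\sum_n\sigma_ne_n\in C^\infty(\overline Q),\qquad F_\sigma(u)=J_0(u)+R(u)+(\eta_\sigma,y_u).$$

*Step 2: the exact values.* For every $\sigma$ there is a unique $s=s(\sigma)\in\mathbb R^N$ with
$$\min_{W_i}\Big(F_\sigma+\sum_js_j\beta_j\Big)=\gamma_i,\qquad i=1,\dots,N .\tag{6.4}$$
The minima exist by lower semicontinuity. System (6.4) is the fixed point equation
$$s_i=\gamma_i-\min_{W_i}\Big(F_\sigma+\sum_js_j(\beta_j-\delta_{ij})\Big),\tag{6.5}$$
and by (6.3) its right-hand side is a contraction in the maximum norm.

*Step 3: uniqueness in each $W_i$.* Put $V(\sigma)=-\sum_js_j(\sigma)$. For a given $\sigma$ select any minimizers $u_i\in W_i$ in (6.4). By (6.3) and $N\delta\le1/4$, the system
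$$\sum_i\lambda_i\beta_j(u_i)=1,\qquad j=1,\dots,N,$$
has a solution with $|\lambda_i-1|\le1/3$. Summing over $j$ shows that $\sum_i\lambda_i=N$.

For any $\sigma'$, equation (6.4) at $\sigma'$ and at $\sigma$ gives
$$0\le(\eta_{\sigma'}-\eta_\sigma,y_{u_i})+\sum_j\big(s_j(\sigma')-s_j(\sigma)\big)\beta_j(u_i).$$
Multiply by $\lambda_i$ and add to obtain
$$V(\sigma')-V(\sigma)\le\Big(\eta_{\sigma'}-\eta_\sigma,\ \sum_i\lambda_iy_{u_i}\Big).\tag{6.6}$$
Thus $V$ has uniformly bounded supergradients at all points, so it is concave and Lipschitz on $\ell^2$. By Mazur's theorem (Theorem 1.20 in [17]), a continuous concave function on a separable Banach space is Gâteaux differentiable on a dense set. Fix a point $\sigma$ of differentiability so small that $\|\eta_\sigma\|_\infty\le\varepsilon$ and $|(\eta_\sigma,y_u)|\le\delta$ on $U_{ad}$.

At this point the supergradient is unique. Since the $e_n$ have dense span, $\sum_i\lambda_iy_{u_i}$ is the same for all selections of minimizers. Replace $u_i$ by any minimizer $u'\in W_i$, keep the other $u_j$, and call the new weights $\lambda_j'$. Then
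$$\lambda_i'y_{u'}=\sum_j\lambda_jy_{u_j}-\sum_{j\ne i}\lambda_j'y_{u_j}.$$
The coefficients on the right add up to $\lambda_i'>0$. So $y_{u'}$ is an affine combination of the $y_{u_j}$, and $u'=u_i$ by Lemma 6(b).

*Step 4: conclusion.* By (1.2) there are a target $y_d\in y_d^0+C^\infty(\overline Q)$ and a constant $\kappa$ with
$$J(\cdot\,;y_d)-\kappa=F_\sigma+\sum_js_j\beta_j .$$
At times outside $E\cup(T-\varepsilon/2,T)$ we have $y_d-y_d^0=-\eta_\sigma$. This proves (d). Steps 2 and 3 prove (b).

By (6.3) and Theorem 4,
$$F_\sigma(u)\ge J_0(v_i)+\tfrac\alpha2\|u-v_i\|^2-3\delta\ \text{ on }W_i,\qquad F_\sigma(v_i')\le J_0(v_i)+4\delta .\tag{6.7}$$
So (6.5) yields $|s_i-\gamma_i+J_0(v_i)|\le4\delta+\delta|s|_\infty$, and therefore $|s|_\infty\le C_1$. Evaluating (6.4) at $u_i$ and using (6.7) now gives
$$\tfrac\alpha2\|u_i-v_i\|^2\le(7+2C_1)\delta<\tfrac\alpha2\varepsilon^2 .$$
Together with $\rho<\varepsilon$ this proves (a).

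Outside $\bigcup_iW_i$, since $J_0\ge0$,
$$J(\cdot\,;y_d)-\kappa\ge(M+1+C_1C_2)-\delta-C_1C_2\ge M .$$
This proves (c). ∎

**Corollary 1.** *Assume (A1)-(A3). For every $N\ge1$ there is a smooth target for which (6.1) has exactly $N$ optimal controls. For every nonempty norm-compact set $\mathcal K\subset U_{ad}$ and every $\varepsilon>0$, there is a smooth target whose set of optimal controls has Hausdorff distance less than $\varepsilon$ from $\mathcal K$ in $L^2(\Sigma)$.*

**Proof.** Apply Theorem 5 with $y_d^0=0$ and all $\gamma_i=0$. For the second statement use a finite $\varepsilon/2$-net in $\mathcal K$ and the tolerance $\varepsilon/2$. ∎

Recall that $F_n\to F$ on $U_{ad}$ *in the sense of Mosco* if the following two conditions hold.

- **(M1)** $\liminf F_n(u_n)\ge F(u)$ whenever $u_n\rightharpoonup u$.
- **(M2)** Every $u$ is the norm limit of a sequence $u_n$ with $\limsup F_n(u_n)\le F(u)$.

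**Theorem 6.** *Assume (A1)-(A3), and let $F:U_{ad}\to\mathbb R\cup\{+\infty\}$ be not identically $+\infty$. The following are equivalent.*

*(a) $F$ is weakly lower semicontinuous.*

*(b) There are targets $y_d^n\in C^\infty(\overline Q)$ and constants $\kappa_n$ such that $J(\cdot\,;y_d^n)-\kappa_n\to F$ in the sense of Mosco.*

**Proof.** A Mosco limit is a $\Gamma$-limit for the metrizable weak topology of $U_{ad}$. It is therefore weakly lower semicontinuous, so (b) implies (a).

Assume (a). Choose controls $v_1,v_2,\dots$ with $F(v_j)<\infty$ such that the pairs $(v_j,F(v_j))$ are norm dense in $\{(u,F(u)):F(u)<\infty\}$. Apply Theorem 5 to $v_1,\dots,v_n$ with $y_d^0=0$, $\gamma_j=F(v_j)$, $\varepsilon=1/n$ and some admissible $M\ge n$. Let $F_n=J(\cdot\,;y_d^n)-\kappa_n$ be the resulting functional, with sets $W_j^n$ and minimizers $u_j^n$.

For (M1), let $u_n\rightharpoonup u$. It suffices to consider a subsequence along which $F_n(u_n)$ tends to its lower limit and is bounded above. For large $n$, Theorem 5(c) gives $u_n\in W^n_{j(n)}$ for some $j(n)$. Hence $F_n(u_n)\ge F(v_{j(n)})$. By Theorem 5(a) the states of $v_{j(n)}$ converge uniformly to $y_u$, so $v_{j(n)}\rightharpoonup u$ by Theorem 1(a). Lower semicontinuity gives (M1).

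For (M2) we may assume $F(u)<\infty$. Choose $j(n)\le n$ with $\|v_{j(n)}-u\|\to0$ and $F(v_{j(n)})\to F(u)$. Then $u^n_{j(n)}\to u$ in norm, and $F_n(u^n_{j(n)})=F(v_{j(n)})\to F(u)$. ∎

## 7. Example

We first show that the final part of the target can select any of the prescribed controls.

**Corollary 2.** *Assume (A1)-(A3). Let $v_1,\dots,v_N\in U_{ad}$ and $\varepsilon\in(0,T)$. There are a smooth target $y_d$ and functions $\eta_1,\dots,\eta_N\in C_c^\infty((T-\varepsilon,T)\times\Omega)$ with $\|\eta_i\|_\infty<\varepsilon$ such that every optimal control for the target $y_d+\eta_i$ lies within $\varepsilon$ of $v_i$.*

**Proof.** Take $y_d$, $u_i$, $\beta_i$ and $\theta_i$ from the proof of Theorem 5, with $y_d^0=0$ and all $\gamma_i=0$. For $\mu>0$ let $u^\mu$ be optimal for $y_d+\mu\theta_i$. It minimizes $J(\cdot\,;y_d)-\mu\beta_i$. Comparison with $u_i$ gives
$$J(u^\mu;y_d)\to\kappa\quad(\mu\to0),\qquad\beta_i(u^\mu)\ge\beta_i(u_i)\ge3/4 .$$
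Every weak limit point is therefore one of the $u_j$. It must be $u_i$, because $\beta_i(u_j)\le1/4$ for $j\ne i$. The costs and the states converge, so $\|u^\mu\|\to\|u_i\|$ and the convergence is strong. Take $\eta_i=\mu\theta_i$ with small $\mu$. ∎

Consider the data of Section 7 in [1]: $\Omega=(0,1)^2$, $T=1$, $A=-\Delta$, $c=1$, $\alpha=0.1$, $a=-1$, $b=1$, and
$$f(y)=5\exp(-y^2),\qquad y_0=4x_1(1-x_1)x_2(1-x_2).$$
They satisfy (A1)-(A3), so all results above apply when the target is varied. On a disc, the same data also satisfy the smoothness assumptions of [1]. Thus Corollary 1 disproves Theorem 8 of [1]. There is no conflict with the short-time result of that paper, whose time bound depends on the adjoint state and hence on the target.

On the square, apply Corollary 2 with $v_1=-1$, $v_2=1$ and $\varepsilon\le1/m$. The consecutive method with $m\ge2$ equal subintervals sees the same data on $(0,1-1/m)$ for both targets, so it returns the same control there. On this interval $\|v_1-v_2\|=4\sqrt{1-1/m}$. For one of the two targets, the distance of the computed control from every optimal control is therefore at least
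$$2\sqrt{1-1/m}-\varepsilon ,$$
even if all subproblems are solved exactly. For comparison, the control $u=0$ is within distance $2$ of every admissible control.

## 8. Conclusions

The Mosco closure of the tracking functionals of one fixed semilinear parabolic equation has been determined under (A1)-(A3). Up to additive constants, its proper elements are all proper weakly lower semicontinuous functionals on the admissible set; cf. Theorem 6. For an affine nonlinearity every target gives a strictly convex problem. For a non-affine analytic one with derivative bounded above, the target alone can prescribe any finite number of optimal controls and their approximate positions. It can also prescribe further local minimizers and their values; cf. Theorem 5. This holds however short the horizon and however large the Tikhonov parameter. A uniqueness theorem in this class must therefore restrict the target.

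The result is qualitative, and large targets cannot be avoided in general. If the targets are bounded in $L^2(Q)$, then along a subsequence the objectives converge uniformly, up to constants, to another tracking functional. Analyticity of $f$ is used in Lemma 2(c), in Theorems 2 and 3, and in Lemma 4. The finite control bounds are used for compactness and to enforce the switching in Theorem 4. Nonlinearities of finite smoothness and unconstrained controls are not covered.

## References

[1] Dehghan Nayyeri, M. and Vahidian Kamyad, A. (2014) A Consecutive Quasilinearization Method for the Optimal Boundary Control of Semilinear Parabolic Equations. *Applied Mathematics*, **5**.

[2] Tröltzsch, F. (1999) On the Lagrange-Newton-SQP Method for the Optimal Control of Semilinear Parabolic Equations. *SIAM Journal on Control and Optimization*, **38**, 294-312.

[3] Pighin, D. (2023) Nonuniqueness of Minimizers for Semilinear Optimal Control Problems. *Journal of the European Mathematical Society*, **25**. arXiv:2002.04485.

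[4] Christof, C. and Hafemeyer, D. (2022) On the Nonuniqueness and Instability of Solutions of Tracking-Type Optimal Control Problems. *Mathematical Control and Related Fields*, **12**. arXiv:2007.08250.

[5] Ahmad Ali, A., Deckelnick, K. and Hinze, M. (2016) Global Minima for Semilinear Optimal Control Problems. *Computational Optimization and Applications*, **65**, 261-288.

[6] Boldrin, M. and Montrucchio, L. (1986) On the Indeterminacy of Capital Accumulation Paths. *Journal of Economic Theory*, **40**, 26-39.

[7] Hermann, R. and Krener, A.J. (1977) Nonlinear Controllability and Observability. *IEEE Transactions on Automatic Control*, **22**, 728-740.

[8] Isakov, V. (1993) On Uniqueness in Inverse Problems for Semilinear Parabolic Equations. *Archive for Rational Mechanics and Analysis*, **124**, 1-12.

[9] Maass, W., Natschläger, T. and Markram, H. (2002) Real-Time Computing without Stable States: A New Framework for Neural Computation Based on Perturbations. *Neural Computation*, **14**, 2531-2560.

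[10] Razmyslov, Yu.P. (1994) *Identities of Algebras and Their Representations*. American Mathematical Society, Providence.

[11] Mañé, R. (1996) Generic Properties and Problems of Minimizing Measures of Lagrangian Systems. *Nonlinearity*, **9**, 273-310.

[12] Nittka, R. (2011) Regularity of Solutions of Linear Second Order Elliptic and Parabolic Boundary Value Problems on Lipschitz Domains. *Journal of Differential Equations*, **251**, 860-880. arXiv:0906.5285.

[13] Arendt, W., ter Elst, A.F.M. and Glück, J. (2020) Strict Positivity for the Principal Eigenfunction of Elliptic Operators with Various Boundary Conditions. *Advanced Nonlinear Studies*, **20**, 633-650.

[14] Gyrya, P. and Saloff-Coste, L. (2011) Neumann and Dirichlet Heat Kernels in Inner Uniform Domains. *Astérisque*, **336**.

[15] Henry, D. (1981) *Geometric Theory of Semilinear Parabolic Equations*. Lecture Notes in Mathematics 840, Springer, Berlin.

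[16] Saut, J.-C. and Scheurer, B. (1987) Unique Continuation for Some Evolution Equations. *Journal of Differential Equations*, **66**, 118-139.

[17] Phelps, R.R. (1993) *Convex Functions, Monotone Operators and Differentiability*. 2nd Edition, Lecture Notes in Mathematics 1364, Springer, Berlin.
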